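\documentclass[12pt]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Examples}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[A corrected non-explosion theorem for spiking neurons]{Spiking neurons beyond uniform summability: a short proof of a corrected non-explosion theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We revisit Papageorgiou's non-explosion theorem for infinite Galves--L\"ocherbach networks. It assumes a summability condition (L) and one of four conditions (A)--(D) on the synaptic weights. We prove it with (B) exactly as stated, and with (A), (C) and (D) in the form that the original argument uses, where each weight is multiplied by the Lipschitz constant of the receiving neuron's intensity. A correction is unavoidable: for each of (A), (C) and (D) as printed, we give a network that also satisfies (L) and explodes almost surely. The proof consists of one integral over the time of the first spike and an induction.
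\end{abstract}

\maketitle

\section{Introduction}

Consider countably many neurons, each carrying a non-negative membrane potential. Neuron $i$ fires with intensity $\phi_i(u)$ when its potential is $u$. Firing, or spiking, returns its own potential to zero and shifts that of every other neuron $j$ by a synaptic weight $W_{ij}$, which may be excitatory or inhibitory. Between spikes the potentials decay deterministically, so the network is a piecewise deterministic Markov process in the sense of \cite{Davis}. Since spikes provoke further spikes, one has to decide whether infinitely many can occur in a bounded time.

Models of this type go back to Galves and L\"ocherbach \cite{G-L}, who worked under the uniform summability assumption
\begin{equation}\label{PUS}
\sup_{i}\sum_{j}|W_{ji}|<\infty .
\end{equation}
Continuous-time systems with infinitely many components were constructed in \cite{H-L}. For Hawkes processes on infinite graphs, existence and uniqueness were proved in \cite[Theorem 6]{D-F-H}, under a bound on the absolute interactions weighted by the Lipschitz constants of the intensities.

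The main theorem of Papageorgiou \cite[Theorem 2.1]{P19} asserts non-explosion for networks that may violate \eqref{PUS}. It assumes a summability condition (L) and one of four conditions (A)--(D), all recalled below. The argument estimates the generator on a linear Lyapunov function case by case, applies Dynkin's formula and Gronwall's inequality, and treats (D) by truncating the network. The localization needed to use Dynkin's formula before non-explosion is known is not carried out there. It is carried out, through a series of martingale and stopping lemmas, in \cite[Section 3]{P26}. That paper concerns a variant with random signs, and its argument discards the drift on which (B) relies.

Our aim is a simpler proof. The theorem cannot be proved as printed, however, because it is false under each of (A), (C) and (D). These conditions compare sums of weights, whereas the argument in \cite{P19} compares sums in which $W_{ij}$ is multiplied by $\|\phi_j\|_{Lip}$. We call the latter conditions (A$^*$), (C$^*$) and (D$^*$). We prove non-explosion from every bounded configuration under (L) and any one of (A$^*$), (B), (C$^*$), (D$^*$). Given (L), this covers all five examples that accompany the theorem in \cite{P19}.

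The four cases reduce to one inequality, which we integrate against the explicit law of the first spike. An induction then bounds the expected number of spikes directly. Only finitely many spikes are considered at a time, so there is nothing to localize. Dynkin's formula, Gronwall's inequality, martingales and the truncated networks are not needed.

The Lyapunov function is that of \cite{P19} plus a constant. Discounting along the chain of jumps is a classical approach to explosion, associated with Reuter \cite{Reuter}; see \cite{Zhang} for a treatment through the embedded chain, and \cite{Chen,M-T} for Lyapunov criteria. We borrow this idea but use no result from those papers. Our contribution is its application to this model, together with the correction of the statement. The Wasserstein contraction also studied in \cite{P19} is a separate question and is not considered here.

Section \ref{LTB} opens with the model. The theorem is proved in Subsection \ref{s2.1}. The counterexamples, on which the proof does not depend, are in Subsection \ref{s2.2}.

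\section{Long-time behaviour}\label{LTB}

Let $\N=\{1,2,\dots\}$. The data are Lipschitz functions $\phi_i:\R_+\to\R_+$, numbers $a_i\ge0$, a function $g:\R_+\to\R_+$ and real weights $W_{ij}$, with $W_{ii}=0$. The process $X_t=(X^i_t)_{i\in\N}$ takes values in $\R_+^{\N}$ and has generator
\[
\mathcal Lf(x)=-\sum_i a_ig(x^i)\frac{\partial f}{\partial x^i}(x)+\sum_i\phi_i(x^i)\bigl[f(\Delta_ix)-f(x)\bigr],
\]
where $(\Delta_ix)^i=0$ and $(\Delta_ix)^j=\max\{x^j+W_{ij},0\}$ for $j\neq i$. Put
\[
w_{ij}=\max\{W_{ij},0\},\qquad v_{ij}=\max\{-W_{ij},0\},\qquad \ell_i=\|\phi_i\|_{Lip},
\]
and
\[
\bar w_i=\sum_jw_{ij}\ell_j,\qquad \bar v_i=\sum_jv_{ij}\ell_j,\qquad h(x)=\sum_i\bigl(\phi_i(0)+\ell_ix^i\bigr).
\]
The Lipschitz property and the inequality $(\Delta_ix)^j\le x^j+w_{ij}$ give
\begin{equation}\label{basic}
\sum_i\phi_i(x^i)\le h(x),\qquad h(\Delta_ix)\le h(x)+\bar w_i .
\end{equation}

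As usual (see \cite{Davis} and \cite[Proposition 3.2]{P26}), the process is built one spike at a time. Started from $x$ with $h(x)<\infty$, it first follows the flow
\begin{equation}\label{flow}
y^i_t=x^i-a_i\int_0^tg(y^i_s)\,ds .
\end{equation}
The model presupposes that \eqref{flow} defines a measurable flow on $\R_+^\N$. This holds, for instance, if $g$ is locally Lipschitz with $g(0)=0$, or if all $a_i$ vanish. We ask nothing else of $g$. Along the flow, the total intensity $\lambda(t)=\sum_i\phi_i(y^i_t)$ is at most $h(x)$. The time $T_1$ of the first spike and the neuron $I_1$ that emits it have the law
\begin{equation}\label{first}
\Prob_x(T_1\in dt,\ I_1=i)=\phi_i(y^i_t)\,e^{-\int_0^t\lambda(s)ds}\,dt ,
\end{equation}
and $T_1=\infty$ with the remaining probability. If $T_1<\infty$, the process starts afresh from $X_{T_1}=\Delta_{I_1}y_{T_1}$.

In every network considered below each $\bar w_i$ is finite. By \eqref{basic}, $h$ is then finite after each spike, so the construction can be repeated. It yields spike times $T_1\le T_2\le\cdots$ in $(0,\infty]$ and defines $X$ up to $T_\infty=\lim_nT_n$.

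\subsection{Non-explosiveness}\label{s2.1}

Let $N[s,t]=\#\{n:s\le T_n\le t\}$. Following \cite{P19}, we call the process \emph{non-explosive} if $\E_xN[s,t]<\infty$ whenever $0\le s\le t<\infty$. This implies that $T_\infty=\infty$ almost surely. In our notation, the hypotheses of \cite{P19} are the following.

\begin{itemize}
\item \underline{Condition (L):} $\sum_i\ell_i<\infty$, $\ \sum_i\phi_i(0)<\infty$ and $V:=\sup_i\bar v_i<\infty$.

\item \underline{Condition (A):} $\sum_jw_{ij}\le\sum_jv_{ij}$ for all $i$.

\item \underline{Condition (B):} For all $i$, $\sum_jv_{ij}<\sum_jw_{ij}$, and there is $c_i>0$ with
\[
\phi_i\le c_ig\qquad\text{and}\qquad \bar w_i-\bar v_i\le a_i\ell_i/c_i .
\]

\item \underline{Condition (C):} $\sum_jv_{ij}<\sum_jw_{ij}$ for all $i$, and
\[
\sup_i\Bigl(\sum_jw_{ij}-\sum_jv_{ij}\Bigr)<\infty .
\]

\item \underline{Condition (D):} $\sum_{j:|j-i|\le k}w_{ij}\le\sum_{j:|j-i|\le k}v_{ij}$ for all $i$ and $k$.
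\end{itemize}

Of the last four, only (B) involves the constants $\ell_j$. Yet the proof in \cite{P19} drops the term $\bar w_i-\bar v_i$ as non-positive in case (A), takes its supremum to be finite in case (C), and repeats the argument for truncated weights in case (D). The conditions that justify these steps are:

\begin{itemize}
\item \underline{Condition (A$^*$):} $\bar w_i\le\bar v_i$ for all $i$.

\item \underline{Condition (C$^*$):} $\sup_i(\bar w_i-\bar v_i)<\infty$.

\item \underline{Condition (D$^*$):} $\sum_{j:|j-i|\le k}w_{ij}\ell_j\le\sum_{j:|j-i|\le k}v_{ij}\ell_j$ for all $i$ and $k$.
\end{itemize}

\begin{example}
The five families of weights in \cite[Examples 2.1]{P19}, all of which violate \eqref{PUS}, satisfy (C$^*$) whenever (L) holds. In the first four, $W_{i,i+1}=-i$, so (L) forces $\ell_j\le V/(j-1)$ for $j\ge2$. Neuron $i$ sends positive weights of total size at most $i+1$, all to neurons $j\ge i-1$. Hence every $\bar w_i$ is finite, and $\bar w_i\le V(i+1)/(i-2)\le4V$ for $i\ge3$. In the fifth, $w_{ij}\le1$, so $\bar w_i\le\sum_j\ell_j$.
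\end{example}

\begin{theorem}\label{main}
Under \textup{(L)} and any one of \textup{(A$^*$)}, \textup{(B)}, \textup{(C$^*$)}, \textup{(D$^*$)}, the process started from any $x$ with $\sup_ix^i<\infty$ is non-explosive.

More generally, suppose only that every $\bar w_i$ is finite and that, for some $\beta\ge0$,
\begin{equation}\label{H}
\bar w_i\,\phi_i\le\beta\,\phi_i+a_i\ell_i\,g\qquad\text{on $\R_+$, for all $i$.}
\end{equation}
Then $\E_xN[0,t]\le h(x)\,e^{(\beta+1)t}$ for all $t\ge0$ and all $x$ with $h(x)<\infty$.
\end{theorem}

\begin{proof}
The second assertion contains the first. Indeed, (L) makes $h$ finite at bounded configurations. Letting $k\to\infty$ shows that (D$^*$) implies (A$^*$), which implies (C$^*$). Under (C$^*$) and (L), $\beta=\sup_i\bar w_i$ is finite and satisfies \eqref{H}. Under (B) and (L), we have $\bar w_i\le V+a_i\ell_i/c_i$, and multiplying by $\phi_i$ gives \eqref{H} with $\beta=V$.

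To prove the second assertion, put $\theta=\beta+1$ and $r(t)=h(y_t)\in[0,h(x)]$. Multiply \eqref{flow} by $\ell_i$ and sum over $i$. By Tonelli's theorem, $r$ is absolutely continuous, with $-r'(t)=\sum_ia_i\ell_ig(y^i_t)$ almost everywhere. So \eqref{basic} and \eqref{H} give, for almost every $t$,
\[
\sum_i\phi_i(y^i_t)\bigl(1+h(\Delta_iy_t)\bigr)\le\lambda+\lambda r+\beta\lambda-r'\le(\theta+\lambda)r-r',
\]
where the last step uses $\lambda\le r$. Multiply by $q(t)=e^{-\theta t-\int_0^t\lambda(s)ds}$, which turns the right-hand side into $-(qr)'$, and integrate. By \eqref{first},
\begin{equation}\label{step}
\E_x\Bigl[e^{-\theta T_1}\bigl(1+h(X_{T_1})\bigr)\Bigr]\le-\int_0^\infty(qr)'(t)\,dt\le q(0)r(0)=h(x),
\end{equation}
where the expression in brackets is read as $0$ if $T_1=\infty$.

Now let $u_n(x)=\E_x\sum_{k=1}^ne^{-\theta T_k}$. Then $u_0=0$ and, since the process starts afresh at $T_1$,
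\[
u_{n+1}(x)=\E_x\Bigl[e^{-\theta T_1}\bigl(1+u_n(X_{T_1})\bigr)\Bigr].
\]
By \eqref{step} and induction, $u_n\le h$ on $\{h<\infty\}$ for every $n$. Therefore
\[
\E_xN[0,t]=\sum_{k\ge1}\Prob_x(T_k\le t)\le e^{\theta t}\sum_{k\ge1}\E_xe^{-\theta T_k}\le e^{\theta t}h(x).\qedhere
\]
\end{proof}

The unstarred conditions are still sufficient if the neurons that a spike excites are not much more sensitive than those it inhibits.

\begin{cor}\label{cor}
Assume \textup{(L)} and one of \textup{(A)}, \textup{(C)}, \textup{(D)}. Assume also that there is $K\ge0$ such that $\ell_j\le K\ell_k$ whenever $W_{ij}>0>W_{ik}$ for some $i$. Then the process is non-explosive from every bounded configuration.
\end{cor}

\begin{proof}
Each of the three conditions provides $C\ge0$ with $\sum_jw_{ij}\le C+\sum_kv_{ik}$ for all $i$. Let $m_i=\sup\{\ell_j:W_{ij}>0\}$. With the conventions $\sup\emptyset=0$ and $0\cdot\infty=0$,
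\[
\bar w_i\le m_i\Bigl(C+\sum_kv_{ik}\Bigr)\le C\sup_j\ell_j+KV .
\]
Thus (C$^*$) holds.
\end{proof}

\subsection{Explosion under the unweighted conditions}\label{s2.2}

Without its last assumption, Corollary \ref{cor} would be cases (A), (C) and (D) of \cite[Theorem 2.1]{P19} as printed. All three fail, because inhibition can be spent on neurons that never spike. Our examples also respect the convention of \cite{P19} that neurons are labelled so that $\ell_i$ is non-increasing.

\begin{theorem}\label{counter}
For each of \textup{(A)}, \textup{(C)} and \textup{(D)}, there are a network satisfying \textup{(L)} and that condition, and a bounded configuration $x$, such that $\E_xT_\infty<\infty$. In particular, $\E_xN[0,t]=\infty$ for all large $t$. In these networks $a_i=0$ and $\phi_i(u)=\ell_iu$, with $\ell_i$ non-increasing.
\end{theorem}

\begin{proof}
Weights that are not specified are zero.

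\underline{Conditions (A) and (C).} Take $\ell_i=2^{-i}$, fix $\varepsilon\in\{0,1\}$, and set
\[
W_{i,i+2}=4^i+\varepsilon,\quad W_{i,2i}=-4^i\quad(i\text{ odd}),\qquad\quad W_{i,i+2}=\varepsilon\quad(i\text{ even}).
\]
Then $\bar v_i\le1$, so (L) holds. Moreover $\sum_jw_{ij}-\sum_jv_{ij}=\varepsilon$ for all $i$, which gives (A) if $\varepsilon=0$ and (C) if $\varepsilon=1$.

Start from $x=(1,0,0,\dots)$. Even neurons are excited only by even neurons, so they stay at $0$ and never spike. The neurons $1,3,5,\dots$ spike once each, in this order. Neuron $1$ has intensity $1/2$, and after the spike of $i$, neuron $i+2$ has intensity at least $2^{-i-2}4^i=2^{i-2}$. Hence
\[
\E_xT_\infty\le2+\sum_{i\text{ odd}}2^{2-i}<\infty .
\]

\underline{Condition (D).} Take $\ell_{2k-1}=\ell_{2k}=1/k!$ and, for $k,m\ge1$, set
\[
W_{2k,2m}=\begin{cases}k\,m!&m<k,\\ m^{-3/2}\,m!&m>k,\end{cases}
\qquad
W_{2k,2m-1}=\begin{cases}-2\,m!&m=k+1,\\ -m^{-3/2}\,m!&m>k+1.\end{cases}
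\]
Every $\bar w_i$ is finite, and (L) holds because $\bar v_i\le2+\sum_mm^{-3/2}$. Neuron $2k$ sends the inhibition $2\,(k+1)!$ to its neighbour $2k+1$. This outweighs all the excitation it sends to neurons $2m$ with $m\le k+1$, since $k\sum_{m<k}m!\le(k+1)!$. For $m>k+1$, the excitation sent to $2m$ equals the inhibition sent to the nearer neuron $2m-1$. So (D) holds.

Start with $x^2=1$ and all other potentials $0$. Odd neurons never spike. Even neurons are never inhibited, so their intensities fall only when they spike themselves. A spike of $2k$ raises the intensity of $2m$ by $k$ if $m<k$, and by $m^{-3/2}$ if $m>k$. In what follows all waiting times are cut off at $T_\infty$. If a group of neurons has total intensity at least $\rho$ until its next spike, the mean wait for that spike is at most $1/\rho$.

Condition on the past at a spike of neuron $2k$. As long as $p$ of the neurons $2,4,\dots,2k-2$ have not spiked since then, their total intensity is at least $pk$. The mean time until all of them have spiked is thus at most
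\[
\sum_{1\le p<k}\frac1{pk}\le\frac2{\sqrt k}.
\]
By that time, either some neuron $2m$ with $m\ge2k$ has spiked as well, or the spikes of $2,4,\dots,2k$ have raised the total intensity of such neurons to at least
\[
k\sum_{m\ge2k}m^{-3/2}\ge\sqrt k .
\]
So after a spike of $2k$, the mean wait for a spike of some $2m$ with $m\ge2k$ is at most $3/\sqrt k$.

Let $S_0=T_1$, which is a spike of neuron $2$ and has mean $1$. If $S_n$ is a spike of $2k$, let $S_{n+1}$ be the next spike of a neuron $2m$ with $m\ge2k$. If there is none, let all later terms equal $T_\infty$. Then $S_n\uparrow T_\infty$, and a spike at $S_n$ belongs to a neuron $2k$ with $k\ge2^n$. Consequently
\[
\E_xT_\infty\le1+3\sum_{n\ge0}2^{-n/2}<\infty .\qedhere
\]
\end{proof}

\end{document}
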